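\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}[1]{\,{\mathrm d}{#1}}
\newcommand{\sinc}{\mathrm{sinc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bJ}{\boldsymbol{J}}

\begin{document}

\title[A gap in the sampling truncation error]{A Gap in the Sampling Truncation Error for Generalized Sinc Functions, and Exceptional Oversampling Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Chen, Qian and Wang proved that $N$ Nyquist samples recover a value of a signal in a generalized sinc space with error $O(N^{-1/2})$. We show that this order cannot be improved at all unless it is improved to an exponential one. Let the filter coefficients be real and summable, let $\Lambda$ be any subset of the line, and let $E_N$ be the least worst-case error, uniform in the evaluation point, of a deterministic method that reads $N$ samples from $\Lambda$. Then either $E_N\ge cN^{-1/2}$ for every $N$, with $c>0$ independent of $\Lambda$, or $E_N$ decays exponentially. The same holds for bandlimited and multiband signals. Unless the generalized sinc space is a periodic multiple of the classical bandlimited space, uniform oversampling by any of the ratios $2,\frac32,\frac43,\dots$ falls under the first alternative. For nonconstant Blaschke-type filters with geometric coefficients $(1-a)a^n$, $0<|a|<1$, this list is complete: every other ratio above $1$, rational or not, gives exponential convergence with bounded amplification of noise.
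\end{abstract}

\maketitle

\section{Introduction}

We first fix notation. We write $\N:=\{1,2,\dots\}$ and $\Z_+:=\N\cup\{0\}$. The norms of $L^2(\R)$ and $L^\infty(\R)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and the Fourier transform is
$$
\hat f(\xi):=\frac1{\sqrt{2\pi}}\int_\R f(t)\e^{-\im\xi t}\dd t .
$$
The {\em spectrum} of $f$ is the support of the distribution $\hat f$. For a compact set $J$, the spaces $PW_J$ and $B_J$ consist of the square integrable and of the bounded functions with spectrum in $J$. Their elements are entire, and $PW_J$ embeds continuously in $B_J$. We put $J^\varepsilon:=J+[-\varepsilon,\varepsilon]$. An {\em exponential sum of length $n$} is a linear combination of at most $n$ functions $\xi\mapsto\e^{\im\lambda\xi}$ with $\lambda\in\R$. A set is {\em separated} if the distances between its distinct points have a positive lower bound.

The classic sinc function is $\sinc(t):=\sin t/t$. Its generalization in \cite{CMW,LCQW} starts from a sequence $\bb=(b_n:n\in\Z_+)$ and the function $F(z):=\sum_nb_nz^n$. {\em Throughout, $\bb$ is real, $\bb\in l^1(\Z_+)$ and $F(1)=1$.} Let $H$ be the even step function that equals $b_n$ for $n\le|\xi|<n+1$, and set
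$$
\sinc_F(t):=\frac12\int_\R H(\xi)\e^{\im t\xi}\dd\xi,\qquad
V_F:=\Big\{\sum_{n\in\Z}c_n\sinc_F(\cdot-n\pi):(c_n)\in l^2(\Z)\Big\}.
$$
For $F=1$ this space is $PW_{[-1,1]}$. In general its signals are not bandlimited, but they still satisfy $c_n=f(n\pi)$. Li, Chen, Qian and Wang \cite[Theorem 3.3]{LCQW} showed that the $N$ terms nearest to $t$ give $f(t)$ with an error $O(N^{-1/2})\|f\|_2$, uniformly in $t$. We ask how far this can be improved if both the method and the sampling set may be changed.

Let $V\subset L^2(\R)$ be a Hilbert space with bounded point evaluations. For a finite set $X$ and an arbitrary set $\Lambda\subset\R$ define
\begin{align}
E(X,t)&:=\sup\{|f(t)|:f\in V,\ \|f\|_2\le1,\ f|_X=0\},\notag\\
E_N(\Lambda)&:=\sup_{t\in\R}\ \inf\{E(X,t):X\subset\Lambda,\ \#X\le N\}.\label{eq:EN}
\end{align}
By Hilbert space duality,
\begin{equation}\label{eq:dual}
E(X,t)=\min_{(\omega_\lambda)}\ \sup_{f\in V,\ \|f\|_2\le1}\Big|f(t)-\sum_{\lambda\in X}\omega_\lambda f(\lambda)\Big| .
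\end{equation}
Nonlinear and adaptive methods do no better. Indeed, if a method reads the nodes $X$ when it is given the zero signal, then it cannot distinguish $f$ from $-f$ when $f|_X=0$. Thus $E_N(\Lambda)$ is the optimal error of deterministic methods that use $N$ samples from $\Lambda$, however far from $t$ they lie; see \cite{MR}. We allow complex signals. Since $\sinc_F$ is real, the real signals of $V_F$ give the same errors.

For bandlimited signals it has long been known that oversampling permits exponential convergence \cite{HT,MXZ,KPT}. Huang and Zhang \cite{HZ} recently found the sharp order of the optimal error from the nearest uniform samples. It is $N^{-1/2}$ at the Nyquist rate and exponential at every higher rate. For special classes of irregular nodes there are upper bounds, both algebraic \cite{OP} and exponential \cite{YZ}. These results concern particular families of nodes, and do not say whether some other set has an intermediate order such as $N^{-1}$ or $\e^{-\sqrt N}$.

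Our main result, Theorem \ref{thm:gap}, is that no such set exists. For each space $V_F$ there are constants $c,C,\gamma>0$ such that, for every $\Lambda\subset\R$,
$$
E_N(\Lambda)<\frac{c}{\sqrt N}\ \text{ for one }N
\quad\Longrightarrow\quad
E_M(\Lambda)\le C\e^{-\gamma M/N^3}\ \text{ for all }M .
$$
No separation, periodicity or density is assumed. The theorem also covers $PW_S$ for a finite union $S$ of intervals, and to our knowledge it is new even for one interval. For $V_F$ the exponent $1/2$ is the best possible. We do not claim this for the power $N^3$.

We then decide which alternative holds on the grids $\frac\pi\rho\Z$ with $\rho\ge1$, where the answer differs from the bandlimited one. Unless $V_F$ is a periodic multiple of $PW_{[-1,1]}$, no method improves the order $N^{-1/2}$ at
$$
\rho=2,\ \tfrac32,\ \tfrac43,\ \tfrac54,\ \dots
$$
For the example $b_n=(1-a)a^n$ of \cite{LCQW}, with $0<|a|<1$, we prove that the order is exactly $N^{-1/2}$ at these ratios and exponential at all other $\rho>1$.

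Section \ref{sec:rep} describes the signals of $V_F$ in terms of bandlimited ones. The gap theorem is proved in Section \ref{sec:gap}, and uniform grids are treated in Section \ref{sec:grid}. Section \ref{sec:noise} deals with separated sets and noise, and ends with two examples.

\section{A representation of the signals in $V_F$}\label{sec:rep}

The filter enters our arguments only through the function
\begin{equation}\label{eq:w}
w(t):=\sum_{m\in\Z}H\big(2m+\tfrac12\big)\e^{2\im mt}
=\sum_{m\ge0}b_{2m}\e^{2\im mt}+\sum_{m\ge1}b_{2m-1}\e^{-2\im mt}.
\end{equation}
It is continuous and $\pi$-periodic, with $w(0)=1$ and $w(-t)=\overline{w(t)}$. We call $F$ {\em reducible} if $w(t)$ or $\e^{\im t}w(t)$ is a real function, and {\em irreducible} otherwise. Thus $F$ is reducible exactly when $b_{2m-1}=b_{2m}$ for all $m\in\N$, or $b_{2m}=b_{2m+1}$ for all $m\in\Z_+$.

\begin{proposition}\label{prop:rep}
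Put $\kappa:=\|\bb\|_{l^2(\Z_+)}$.
\begin{enumerate}
\item The space $V_F$ consists of the functions $f=wg_1+\overline wg_2$ with $g_1\in PW_{[0,1]}$ and $g_2\in PW_{[-1,0]}$. Moreover $\|f\|_2^2=\kappa^2(\|g_1\|_2^2+\|g_2\|_2^2)$.
\item If $F$ is reducible, then $V_F=P\cdot PW_{[-1,1]}$, where $P$ is continuous and $2\pi$-periodic, $P(0)=1$, and $\|Pu\|_2=\kappa\|u\|_2$ for $u\in PW_{[-1,1]}$.
\item If $F$ is irreducible, $g_1\in B_{[0,1]}$, $g_2\in B_{[-1,0]}$ and $wg_1+\overline wg_2=0$, then $g_1=g_2=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The signal with coefficients $(c_n)$ is
$$
f(t)=\frac12\int_\R\Gamma(\xi)H(\xi)\e^{\im t\xi}\dd\xi,\qquad \Gamma(\xi):=\sum_nc_n\e^{-\im n\pi\xi}.
$$
Here $\Gamma$ is an arbitrary $2$-periodic, locally square integrable function. The integral converges absolutely because $\bb\in l^1$. Cutting it at the integers gives $f=wg_1+\overline wg_2$ with
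$$
g_1(t)=\frac12\int_0^1\Gamma(\xi)\e^{\im t\xi}\dd\xi,\qquad g_2(t)=\frac12\int_{-1}^0\Gamma(\xi)\e^{\im t\xi}\dd\xi .
$$
Plancherel's theorem gives $\|g_1\|_2^2+\|g_2\|_2^2=\pi\sum|c_n|^2$ and $\|f\|_2^2=\pi\kappa^2\sum|c_n|^2$.

(2) If $w$ is real, take $P=w$ and $u=g_1+g_2$. If $\e^{\im t}w$ is real, take $P=\e^{\im t}w$ and $u=\e^{-\im t}g_1+\e^{\im t}g_2$.

(3) Let $\varphi(\xi)=\sum_n\varphi_n\e^{-\im n\pi\xi}$ be the $2$-periodic extension of a smooth function with compact support in $(0,1)$. The operator $u\mapsto\sum_n\varphi_nu(\cdot-n\pi)$ acts on bounded functions and multiplies their Fourier transforms by $\varphi$. It annihilates $g_2$, and it commutes with multiplication by $w$ and $\overline w$. Hence the image of $g_1$ vanishes wherever $w\ne0$. This image is entire, so it is zero.

Since $\varphi$ was arbitrary, the spectrum of $g_1$ lies in $\{0,1\}$. In the same way the spectrum of $g_2$ lies in $\{-1,0\}$. Both functions are bounded, so $g_1=\alpha_1+\beta_1\e^{\im t}$ and $g_2=\alpha_2+\beta_2\e^{-\im t}$. Comparing the identity $wg_1+\overline wg_2=0$ at $t$ and at $t+\pi$, we obtain
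$$
\alpha_1w+\alpha_2\overline w=0,\qquad \beta_1\e^{\im t}w+\beta_2\overline{\e^{\im t}w}=0 .
$$
At $t=0$ these give $\alpha_2=-\alpha_1$ and $\beta_2=-\beta_1$. As $F$ is irreducible, all four numbers vanish.
\end{proof}

We isolate the properties that will be needed. Let $\bJ=(J_1,\dots,J_d)$ be compact intervals of positive length, and let $v_1,\dots,v_d$ be continuous $2\pi$-periodic functions. Put $\bJ^\varepsilon:=(J_1^\varepsilon,\dots,J_d^\varepsilon)$, $PW_{\bJ}:=\prod_kPW_{J_k}$ and $B_{\bJ}:=\prod_kB_{J_k}$. For $g=(g_1,\dots,g_d)$ let
$$
Tg:=\sum_{k=1}^dv_kg_k,\qquad \|g\|_2^2:=\sum_k\|g_k\|_2^2,\qquad\|g\|_\infty:=\max_k\|g_k\|_\infty .
$$
We call a space $V$ {\em admissible} if $V=T(PW_{\bJ})$ for such data and
\begin{itemize}
\item[(A1)] $\|Tg\|_2=\kappa\|g\|_2$ on $PW_{\bJ}$, for a constant $\kappa>0$;
\item[(A2)] $T$ is injective on $B_{\bJ}$.
\end{itemize}
By Proposition \ref{prop:rep}, {\em every $V_F$ is admissible}, with $d=2$ if $F$ is irreducible and $d=1$ otherwise. In the latter case (A2) holds because $P\ne0$ near the origin. If $S$ is a union of disjoint compact intervals $J_1,\dots,J_d$ of positive length, then $PW_S$ is admissible, with all $v_k=1$.

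For an admissible space we write $\ell:=\min_k|J_k|$ and $A:=\sum_k\|v_k\|_\infty$. By (A1) there is a constant $A'$ such that $\|f\|_\infty\le A'\|f\|_2$ on $V$. The next statement comes from a compactness argument of the kind introduced by Beurling \cite{Beu}.

\begin{proposition}\label{prop:norming}
For every admissible space there is $K\in\N$ such that
\begin{equation}\label{eq:norming}
\|g\|_\infty\le K\sup_{j\in\Z}|Tg(j/K)|,\qquad g\in B_{\bJ^{1/K}} .
\end{equation}
\end{proposition}

\begin{proof}
Otherwise there is, for each $K$, some $g^K\in B_{\bJ^{1/K}}$ with $\|g^K\|_\infty=1$ and $|Tg^K|\le1/K$ on $\frac1K\Z$. Translate $g^K$ by a multiple of $2\pi$ so that one of its components has modulus at least $1/2$ somewhere in $[0,2\pi]$. The bound on $Tg^K$ then holds on a translate of $\frac1K\Z$. By Bernstein's inequality and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a nonzero $g\in B_{\bJ}$. Since the $v_k$ are continuous, $Tg=0$. This contradicts (A2).
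\end{proof}

\section{A gap in the truncation error}\label{sec:gap}

A lower bound for $E(X,t)$ requires a signal of small energy that vanishes on $X$. Suppose that a bounded signal with these zeros is available. Multiplying it by a decaying window keeps the zeros but enlarges the spectrum. We shall therefore use two windows. One moves the lower part of the spectrum up, the other moves the upper part down, and the two agree at the nodes.

The energy of the windows is governed by the approximation of a jump. The device of bounding trigonometric approximation from below by the approximation of a kernel goes back to Ismagilov \cite{Ism}.

\begin{lemma}\label{lem:jump}
If $\tau>0$ and $p$ is an exponential sum of length $n$, then
$$
\int_{-\tau}^\tau|\sgn\xi-p(\xi)|^2\dd\xi\ge\frac{4\tau}{\pi^2(n+1)} .
$$
\end{lemma}

\begin{proof}
Consider the operator on $L^2(0,\tau)$ with kernel $\sgn(x-y)$. The functions $\e^{\im\nu x}$, where $\nu=(2k+1)\pi/\tau$ and $k\in\Z$, form an orthogonal basis of eigenfunctions, with eigenvalues $2/(\im\nu)$. Hence the $j$th singular value is at least $2\tau/(\pi j)$. The operator with kernel $p(x-y)$ has rank at most $n$. By Schmidt's theorem, the squared Hilbert--Schmidt distance between the two operators is at least the sum of the squared singular values after the $n$th. Therefore
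\begin{align*}
\tau\int_{-\tau}^\tau|\sgn\xi-p(\xi)|^2\dd\xi
&\ge\int_0^\tau\!\!\int_0^\tau|\sgn(x-y)-p(x-y)|^2\dd x\dd y\\
&\ge\frac{4\tau^2}{\pi^2}\sum_{j>n}\frac1{j^2}\ge\frac{4\tau^2}{\pi^2(n+1)} .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:loc}
There is an absolute constant $C_0$ with the following property. Let $\ell>0$, let $Y\subset\R$ have at most $n$ points, and let $t\in Y$. Then there is a function $m:Y\to\mathbb C$ with $m(t)=1$ such that, for every compact interval $I$ with $|I|\ge\ell$ and every $u\in B_I$, some $\widetilde u\in PW_I$ satisfies
$$
\widetilde u=mu\ \text{ on }Y,\qquad\|\widetilde u\|_2\le C_0\sqrt{n/\ell}\,\|u\|_\infty .
$$
\end{proposition}

\begin{proof}
We may assume that $t=0$. Put $\tau:=\ell/3$. In $L^2(-\tau,\tau)$, let $\psi$ be the component of $\sgn$ orthogonal to the functions $\e^{-\im y\xi}$, $y\in Y$, and let $D$ be its squared norm. Lemma \ref{lem:jump} gives $D\ge4\tau/(\pi^2(n+1))$. Define
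$$
m_+(x):=\frac2D\int_0^\tau\psi(\xi)\e^{\im x\xi}\dd\xi,\qquad
m_-(x):=-\frac2D\int_{-\tau}^0\psi(\xi)\e^{\im x\xi}\dd\xi .
$$
By orthogonality $m_+=m_-$ on $Y$, and we let $m$ be their common restriction. We have $m_+(0)+m_-(0)=\frac2D\langle\psi,\sgn\rangle=2$, so $m(0)=1$. Plancherel's theorem yields
\begin{equation}\label{eq:mnorm}
\|m_+\|_2^2+\|m_-\|_2^2=\frac{8\pi}D\le\frac{12\pi^3n}{\ell}.
\end{equation}

Fix once and for all a smooth function $\chi$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. If $I=[\alpha,\beta]$, write $u=u_1+u_2$ with $\hat u_1(\xi)=\chi((\xi-\alpha)/\tau)\hat u(\xi)$. Then
$$
u_1\in B_{[\alpha,\alpha+2\tau]},\qquad u_2\in B_{[\alpha+\tau,\beta]} .
$$
The function $u_1$ is the convolution of $u$ with a kernel whose $L^1$ norm depends only on $\chi$. So $\|u_1\|_\infty$ and $\|u_2\|_\infty$ are at most an absolute multiple of $\|u\|_\infty$.

Set $\widetilde u:=m_+u_1+m_-u_2$. Its spectrum lies in $I$, because the spectra of $m_+$ and $m_-$ lie in $[0,\tau]$ and $[-\tau,0]$, and $\alpha+3\tau\le\beta$. It equals $mu$ on $Y$, and \eqref{eq:mnorm} bounds its norm.
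\end{proof}

We also need a known inequality. For every exponential sum $p$ of length $n$ and every compact interval $I$,
\begin{equation}\label{eq:kos}
\max_I|p|^2\le\frac{\pi^2n^2}{4|I|}\int_I|p|^2 .
\end{equation}
It is due to K\'os \cite{Kos} with a larger constant, and in this form, with Denisov's constant, it is \cite[Theorem 2.3]{Erd} after rescaling. Let $J$ be an interval with $|J|\ge\ell$, and let $\varepsilon\le\ell/(\pi^2n^2)$. By \eqref{eq:kos} with $I=J^\varepsilon$, the set $J^\varepsilon\setminus J$ carries at most half of the integral of $|p|^2$ over $J^\varepsilon$. Hence
\begin{equation}\label{eq:widen}
\int_{J^\varepsilon}|p|^2\le2\int_J|p|^2 .
\end{equation}

\begin{theorem}\label{thm:gap}
Let $V$ be admissible; for instance, let $V=V_F$. There are constants $c_V,C_V,\gamma_V>0$ such that the following holds for every set $\Lambda\subset\R$. If $E_N(\Lambda)<c_VN^{-1/2}$ for some $N\in\N$, then
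\begin{equation}\label{eq:gap}
E_M(\Lambda)\le C_V\exp\big(-\gamma_VM/N^3\big)\qquad\text{for all }M\in\N .
\end{equation}
\end{theorem}

\begin{proof}
With $K$ from Proposition \ref{prop:norming}, put
$$
c_V:=\frac{\sqrt{\ell/d}}{4\kappa C_0K},\qquad
\varepsilon_0:=\min\Big\{\frac1K,\frac{\ell}{4\pi^2}\Big\},\qquad
\varepsilon:=\frac{\varepsilon_0}{N^2}.
$$
By the hypothesis and \eqref{eq:dual}, for each $j\in\Z$ there are a set $X_j\subset\Lambda$ of at most $N$ points and a functional
$$
\Phi_jf:=f(j/K)-\sum_{\lambda\in X_j}\omega_{j,\lambda}f(\lambda)
$$
whose norm on $V$ is less than $c_VN^{-1/2}$.

We first show that $\Phi_j$ stays small on a slightly wider band. For square integrable $g$ with compact spectrum,
$$
\Phi_j(Tg)=\frac1{\sqrt{2\pi}}\sum_{k=1}^d\int\hat g_k(\xi)p_k(\xi)\dd\xi,\qquad p_k(\xi):=\Phi_j\big(v_k\e^{\im\xi\,\cdot}\big).
$$
So the squared norm of $\Phi_jT$ on $PW_{\bJ}$ is $\frac1{2\pi}\sum_k\int_{J_k}|p_k|^2$, and the same formula holds for $\bJ^\varepsilon$. Each $p_k$ is an exponential sum of length $N+1\le2N$. Now (A1) and \eqref{eq:widen} give
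\begin{equation}\label{eq:step1}
|\Phi_j(Tg)|\le\sqrt2\,\kappa c_VN^{-1/2}\|g\|_2,\qquad g\in PW_{\bJ^\varepsilon}.
\end{equation}

We next pass to bounded signals. Let $g\in B_{\bJ^\varepsilon}$, and suppose that $Tg$ vanishes on $X_j$. Apply Proposition \ref{prop:loc} to each component of $g$, with the point $j/K$ and the set $Y=X_j\cup\{j/K\}$. The function $m$ is the same for all components. We obtain $\widetilde g\in PW_{\bJ^\varepsilon}$ such that
$$
T\widetilde g=m\,Tg\ \text{ on }Y,\qquad\|\widetilde g\|_2\le C_0\sqrt{2dN/\ell}\,\|g\|_\infty .
$$
In particular $\Phi_j(T\widetilde g)=Tg(j/K)$. When we insert this in \eqref{eq:step1}, the powers of $N$ cancel. By the choice of $c_V$,
\begin{equation}\label{eq:step2}
|Tg(j/K)|\le\frac{\|g\|_\infty}{2K}\qquad\text{if }g\in B_{\bJ^\varepsilon}\text{ and }Tg|_{X_j}=0 .
\end{equation}

Finally we combine the sets $X_j$. Fix $t\in\R$ and $M\ge2N$, and put
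\begin{equation}\label{eq:X}
R:=\frac M{4KN},\qquad X:=\bigcup_{|j/K-t|<R}X_j .
\end{equation}
Then $\#X\le(2KR+1)N\le M$. We use the classical Chebyshev-type window
\begin{equation}\label{eq:W}
W(x):=\frac{\cos\big(\varepsilon\sqrt{(x-t)^2-R^2}\,\big)}{\cosh(\varepsilon R)} .
\end{equation}
It is entire of exponential type $\varepsilon$, and $|W|\le W(t)=1$ on $\R$. Thus $W\in B_{[-\varepsilon,\varepsilon]}$. Also $|W(x)|\le2\e^{-\varepsilon R}$ for $|x-t|\ge R$.

Let $f=Tg\in V$ vanish on $X$. Then $Wg\in B_{\bJ^\varepsilon}$ and $T(Wg)=Wf$. Apply \eqref{eq:norming} to $Wg$, using \eqref{eq:step2} when $|j/K-t|<R$ and the decay of $W$ otherwise. This gives
$$
\|Wg\|_\infty\le\tfrac12\|Wg\|_\infty+2K\e^{-\varepsilon R}\|f\|_\infty .
$$
It follows that
$$
|f(t)|\le A\|Wg\|_\infty\le4AA'K\e^{-\varepsilon R}\|f\|_2 .
$$
Since $\varepsilon R=\gamma_VM/N^3$ with $\gamma_V:=\varepsilon_0/(4K)$, this proves \eqref{eq:gap} for $M\ge2N$. For $M<2N$ we have $M/N^3<2$ and $E_M(\Lambda)\le A'$, so it is enough to enlarge $C_V$.
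\end{proof}

We call $\Lambda$ {\em slow} for $V$ if $E_N(\Lambda)\ge c_VN^{-1/2}$ for all $N\in\N$, and {\em fast} if $E_N(\Lambda)$ decays at least exponentially. By the theorem, every set is either slow or fast. A single bounded signal is enough to show that a set is slow.

\begin{corollary}\label{cor:zero}
Let $V$ be admissible. Suppose that $g\in B_{\bJ}$ is nonzero and $Tg$ vanishes on $\Lambda$. Then $\Lambda$ is slow. Moreover, for every $t\in\R$ and every $X\subset\Lambda$ with $\#X\le N$,
\begin{equation}\label{eq:point}
E(X,t)\ge\frac{\sqrt{\ell/(2d)}}{\kappa C_0}\,\frac{|Tg(t)|}{\|g\|_\infty}\,N^{-1/2}.
\end{equation}
\end{corollary}

\begin{proof}
Proposition \ref{prop:loc}, with $Y=X\cup\{t\}$, gives a signal $T\widetilde g\in V$ that vanishes on $X$ and equals $Tg(t)$ at $t$. Its norm is at most $\kappa C_0\sqrt{2dN/\ell}\,\|g\|_\infty$, which proves \eqref{eq:point}. By (A2) we have $Tg(t)\ne0$ for some $t$, so $\Lambda$ is not fast.
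\end{proof}

\section{Error analysis for uniform oversampling}\label{sec:grid}

In this section $V=V_F$. Put
$$
\Lambda_\rho:=\frac\pi\rho\Z\quad(\rho\ge1),\qquad
\mathcal R:=\{1\}\cup\Big\{1+\frac1q:q\in\N\Big\}.
$$
Dai and Sun \cite{DS} observed that oversampling need not give stable sampling in a shift-invariant space. The ratios $1+1/q$ occur in the obstruction of Lyubarskii and Nes \cite{LN} to Gabor frames with odd windows. Ulanovskii and Zlotnikov \cite{UZ} derived that obstruction by counting odd periodic functions, and we use the same count. Our generator is even, however, and need not be integrable. The extra odd function that the count requires comes from the jumps of $H$.

\begin{theorem}\label{thm:slow}
If $F$ is irreducible and $\rho\in\mathcal R$, then
$$
E_N(\Lambda_\rho)\ge c_VN^{-1/2}\qquad\text{for all }N\in\N .
$$
For $\rho=1$ this also holds when $F$ is reducible.
\end{theorem}

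\begin{proof}
Let $F$ be irreducible, $\rho=1+1/q$ and $h:=\pi/\rho$, so that $(q+1)h=q\pi$. Take
$$
g_1(t):=\sum_{j=0}^{\lfloor q/2\rfloor}\alpha_j\e^{2\im jt/q}\in B_{[0,1]},\qquad g_2(t):=-g_1(-t)\in B_{[-1,0]} .
$$
Then $Tg(t)=w(t)g_1(t)-w(-t)g_1(-t)$ is odd and has period $(q+1)h$. The equations $Tg(kh)=0$, $1\le k\le\lfloor q/2\rfloor$, are one fewer than the unknowns $\alpha_j$, so they have a nonzero solution. By oddness and periodicity, $Tg$ also vanishes at the points $-kh$, at $0$ and at $(q+1)h/2$. Hence it vanishes on all of $h\Z$, and Corollary \ref{cor:zero} applies. The case $\rho=1$ follows from $\Lambda_1\subset\Lambda_2$.

If $F$ is reducible, apply Corollary \ref{cor:zero} to $P(t)\sin t$, which vanishes on $\Lambda_1$.
\end{proof}

Together with \cite[Theorem 3.3]{LCQW}, this shows that $E_N(\pi\Z)$ has exact order $N^{-1/2}$ for every $F$. So the exponent $1/2$ in Theorem \ref{thm:gap} is the best possible for each $V_F$.

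We now show that no ratio can be added to $\mathcal R$. The proof rests on a pair of difference equations. We write $\|p\|_{\mathrm{Lip}}$ for the sum of the maximum of $|p|$ and the Lipschitz constant of $p$.

\begin{lemma}\label{lem:diff}
Let $\eta>0$, $L:=2+\eta$, and let $z\in\mathbb C$ with $0<|z|<1$. Let $\varphi_1$ and $\varphi_2$ be Lipschitz on $[0,1]$ and $[1+\eta,L]$ respectively. There is a function $p$ on $[0,L]$ such that
\begin{align}
p(\xi)+zp(\xi+\eta)&=\varphi_1(\xi),\qquad\xi\in[0,1],\label{eq:d1}\\
p(\xi)+\overline zp(\xi-\eta)&=\varphi_2(\xi),\qquad\xi\in[1+\eta,L],\label{eq:d2}
\end{align}
and $\|p\|_{\mathrm{Lip}}\le C(\|\varphi_1\|_{\mathrm{Lip}}+\|\varphi_2\|_{\mathrm{Lip}})$, where $C$ depends only on $\eta$ and $|z|$. If $2/\eta\notin\N$, we can also require $p(0)=p(L)$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:d1} at $\xi=1$ and equation \eqref{eq:d2} at $\xi=1+\eta$ form a linear system for $p(1)$ and $p(1+\eta)$, with determinant $1-|z|^2$. Solve it, and let $p$ be any Lipschitz function on $[1,1+\eta]$ with these endpoint values. Then \eqref{eq:d1} extends $p$ to the left and \eqref{eq:d2} extends it to the right, each in $n:=\lceil1/\eta\rceil$ steps. The extension is continuous at $1$ and $1+\eta$ by the choice of the endpoint values, and at the later junctions by induction. Taking $p$ affine on $[1,1+\eta]$ proves the first assertion.

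Suppose that $2/\eta\notin\N$. The points $n\eta$ and $L-n\eta$ lie in the open interval $(1,1+\eta)$, because $1/\eta\notin\N$. They are distinct, because $(2n-1)\eta\ne2$. Iterating the equations gives
\begin{align*}
p(0)&=\sum_{k=0}^{n-1}(-z)^k\varphi_1(k\eta)+(-z)^np(n\eta),\\
p(L)&=\sum_{k=0}^{n-1}(-\overline z)^k\varphi_2(L-k\eta)+(-\overline z)^np(L-n\eta).
\end{align*}
Fix a Lipschitz function on $[1,1+\eta]$ that equals $1$ at $n\eta$ and vanishes at $1$, $1+\eta$ and $L-n\eta$. Adding $\mu$ times this function to the affine choice changes $p(0)$ by $(-z)^n\mu$ and leaves $p(L)$ unchanged. So one value of $\mu$ gives $p(0)=p(L)$. Its modulus is at most $2|z|^{-n}$ times the norm of the first solution, and the bound is preserved.
\end{proof}

\begin{theorem}\label{thm:geo}
Let $b_n=(1-a)a^n$, where $a$ is real and $0<|a|<1$, and let $\rho\ge1$.
\begin{enumerate}
\item If $\rho\in\mathcal R$, then $c_VN^{-1/2}\le E_N(\Lambda_\rho)\le CN^{-1/2}$ for all $N\in\N$.
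\item If $\rho\notin\mathcal R$, then $E_N(\Lambda_\rho)\le C\e^{-\gamma N}$ for all $N\in\N$.
\end{enumerate}
The constants $C,\gamma>0$ depend on $a$ and $\rho$.
\end{theorem}

\begin{proof}
Since $b_0\ne b_1$ and $b_1\ne b_2$, the function $F$ is irreducible, and Theorem \ref{thm:slow} gives the lower bound. The upper bound for $\rho=1$ is \cite[Theorem 3.3]{LCQW}. From now on let $\rho>1$, and put $h:=\pi/\rho$, $L:=2\pi/h=2\rho$ and $\eta:=L-2$. Observe that $2/\eta\in\N$ exactly when $\rho\in\mathcal R$.

Summing the two geometric series in \eqref{eq:w} gives $w(t)=Q(t)(1+r\e^{-2\im t})$, where
\begin{equation}\label{eq:Q}
Q(t):=\frac{(1-a)^2(1+a+a^2)}{|1-a^2\e^{2\im t}|^2},\qquad r:=\frac a{1+a+a^2}.
\end{equation}
The function $Q$ is positive and bounded, and $0<|r|<1$. Write $e_x(\xi):=\e^{\im x\xi}$, and define a bounded operator $U:L^2(-2,2)\to L^2(-1,1)$ by
$$
(U\varphi)(\xi):=\varphi(\xi)+r\varphi(\xi-2\sgn\xi).
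$$
For $f=wg_1+\overline wg_2\in V_F$, the function $G:=\hat g_1+\hat g_2$ has norm $\|f\|_2/\kappa$, and
\begin{equation}\label{eq:fQ}
\frac{f(x)}{Q(x)}=\frac1{\sqrt{2\pi}}\int_{-1}^1G(\xi)\,(Ue_x)(\xi)\dd\xi,\qquad x\in\R .
\end{equation}

Given $t\in\R$, write $t=x_0+s$ with $x_0\in h\Z$ and $0\le s<h$. Apply Lemma \ref{lem:diff} with $z:=r\e^{-2\im x_0}$ and
$$
\varphi_1(\xi):=(1+z\e^{-2\im s})\e^{\im s\xi},\qquad
\varphi_2(\xi):=(1+\overline z\e^{2\im s})\e^{\im s(\xi-L)} .
$$
Then $\|p\|_{\mathrm{Lip}}$ is bounded independently of $t$, and we take $p(0)=p(L)$ if $\rho\notin\mathcal R$. Extend $p$ from $[0,L)$ with period $L$. Since $\eta=L-2$, equations \eqref{eq:d1} and \eqref{eq:d2} become
\begin{align*}
p(\xi)+zp(\xi-2)&=e_s(\xi)+ze_s(\xi-2),\qquad 0<\xi<1,\\
p(\xi)+\overline zp(\xi+2)&=e_s(\xi)+\overline ze_s(\xi+2),\qquad -1<\xi<0 .
\end{align*}
After multiplication by $e_{x_0}(\xi)$ they say that
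\begin{equation}\label{eq:U}
U(e_{x_0}p)=Ue_t .
\end{equation}

Let $p=\sum_kp_ke_{kh}$ be the Fourier series of $p$, and let $p_k'$ be the Fourier coefficients of its derivative on $(0,L)$. Integration by parts gives
$$
p_k=\frac{p(0)-p(L)}{\im khL}+\frac{p_k'}{\im kh}\quad(k\ne0),\qquad\sum_k|p_k'|^2\le\|p\|_{\mathrm{Lip}}^2 .
$$
By \eqref{eq:fQ}, \eqref{eq:U} and the Cauchy--Schwarz inequality,
\begin{align*}
\Big|\frac{f(t)}{Q(t)}-\sum_{|k|\le n}p_k\frac{f(x_0+kh)}{Q(x_0+kh)}\Big|
&\le C\|f\|_2\Big(\sum_{|k|>n}|p_k|^2\Big)^{1/2}\\
&\le C'\|f\|_2\Big(\frac{|p(0)-p(L)|}{\sqrt n}+\frac1n\Big),
\end{align*}
with constants independent of $t$ and $n$. Thus $E_{2n+1}(\Lambda_\rho)=O(n^{-1/2})$ for every $\rho>1$, which completes (1). If $\rho\notin\mathcal R$, then $E_{2n+1}(\Lambda_\rho)=O(n^{-1})$. So $\Lambda_\rho$ is not slow, and Theorem \ref{thm:gap} gives (2).
\end{proof}

\section{Separated sampling sets and noisy samples}\label{sec:noise}

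In \cite[Section 4]{LCQW} the samples carry independent errors of mean $0$ and variance $\sigma^2$, and the variance of the reconstruction is bounded by a multiple of $\sigma^2$. We show that exponential accuracy is compatible with such a bound on a fast separated set, provided that the $v_k$ are not all small at a node. We also show that a separated set never gives more than exponential accuracy.

\begin{lemma}\label{lem:lag}
Let $J$ be a compact interval with $|J|\ge\ell$. Let $Y$ consist of at most $N+1$ points at mutual distances at least $\delta>0$, and let $t\in Y$. There is $u\in PW_J$ with $u(t)=1$, $u=0$ on $Y\setminus\{t\}$ and $\|u\|_2\le C^N$, where $C$ depends only on $\ell$ and $\delta$.
\end{lemma}

\begin{proof}
Let $\xi_0$ be the midpoint of $J$, put $\theta_y:=\min\{\ell/(4N),\pi/(2|t-y|)\}$, and define
$$
u(x):=\e^{\im\xi_0(x-t)}\,\sinc\Big(\frac{\ell(x-t)}4\Big)\prod_{y\in Y\setminus\{t\}}\frac{\sin(\theta_y(x-y))}{\sin(\theta_y(t-y))}.
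$$
Its spectrum lies within $\ell/2$ of $\xi_0$. The $j$th nearest point $y\ne t$ satisfies $|t-y|\ge j\delta/2$. The corresponding denominator therefore has modulus at least $cj/N$, where $c:=\min\{1,\ell\delta/(4\pi)\}$. The product of these moduli is at least $c^NN!/N^N\ge(c/\e)^N$, and the bound follows.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $V$ be admissible and let $\Lambda$ be separated.
\begin{enumerate}
\item There is $C>1$ such that $E_N(\Lambda)\ge C^{-N}$ for all $N\in\N$.
\item Suppose that $\Lambda$ is fast and $\inf_{\lambda\in\Lambda}\max_k|v_k(\lambda)|>0$. Then there are $C,\gamma>0$ such that, for all $t\in\R$ and $M\in\N$, some set $X\subset\Lambda$ of at most $M$ points and some weights $\omega_\lambda$ satisfy
$$
\sum_{\lambda\in X}|\omega_\lambda|\le C,\qquad
\Big|f(t)-\sum_{\lambda\in X}\omega_\lambda f(\lambda)\Big|\le C\e^{-\gamma M}\|f\|_2\quad(f\in V).
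$$
With independent noise of variance $\sigma^2$, this formula has variance at most $C^2\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $t\notin\Lambda$ with $v_1(t)\ne0$. Given $X\subset\Lambda$ with $\#X\le N$, apply Lemma \ref{lem:lag} to $J_1$ and $X\cup\{t\}$. The signal $v_1u$ shows that $E(X,t)\ge|v_1(t)|/(\kappa C^N)$.

(2) Fix $N$ with $E_N(\Lambda)<c_VN^{-1/2}$, and keep the notation of the proof of Theorem \ref{thm:gap}. For $\lambda\in X_j$, use Lemma \ref{lem:lag} in a component $k$ for which $|v_k(\lambda)|$ is largest. Linear combinations of these functions interpolate any data $y$ on $X_j$ by some $Tu$, where $u\in B_{\bJ}$ and $\|u\|_\infty\le C_1\max|y|$. The constant $C_1$ does not depend on $j$. For $g\in B_{\bJ^\varepsilon}$, take $y=Tg|_{X_j}$ and apply \eqref{eq:step2} to $g-u$. We obtain
\begin{equation}\label{eq:stable}
|Tg(j/K)|\le\frac{\|g\|_\infty}{2K}+C_2\max_{X_j}|Tg| .
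\end{equation}

Let $M\ge2N$, and take $X$ and $W$ from \eqref{eq:X} and \eqref{eq:W}. Repeat the last part of the proof of Theorem \ref{thm:gap}, with \eqref{eq:stable} in place of \eqref{eq:step2}. Since $|W|\le1$, every $f\in V$ satisfies
$$
|f(t)|\le C_3\max_X|f|+C_3\e^{-\varepsilon R}\|f\|_2 .
$$
By the Hahn--Banach theorem, the functional $(f|_X,f)\mapsto f(t)$ extends to $l^\infty(X)\oplus V$ with the same bound. The first component of the extension gives weights with $\sum|\omega_\lambda|\le C_3$. The second is the error functional, and its norm is at most $C_3\e^{-\varepsilon R}$. For $M<2N$ we take $X$ empty and enlarge $C$.
\end{proof}

For $V_F$ the condition on the $v_k$ reads $\inf_\Lambda|w|>0$. By \eqref{eq:Q} it always holds for the geometric filters. In case (2) of Theorem \ref{thm:geo}, therefore, $-\log E_N(\Lambda_\rho)$ has exact order $N$ as $N\to\infty$, and exponential accuracy is attained with bounded variance.

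For the classical space we obtain a lower bound under a density condition alone. Let $D^-(\Lambda):=\lim_{R\to\infty}\inf_x\#(\Lambda\cap[x,x+R])/R$. Beurling's theorem \cite{Beu} states that a separated set $\Lambda$ satisfies $\|u\|_\infty\le C\sup_\Lambda|u|$ for some $C$ and all $u\in B_{[-1,1]}$ if and only if $D^-(\Lambda)>1/\pi$.

\begin{corollary}
Let $V=PW_{[-1,1]}$. There is an absolute constant $c>0$ such that $E_N(\Lambda)\ge cN^{-1/2}$ for all $N\in\N$ and all separated sets $\Lambda$ with $D^-(\Lambda)\le1/\pi$.
\end{corollary}

\begin{proof}
If $\Lambda$ were fast, \eqref{eq:norming} and \eqref{eq:stable} would give $\|u\|_\infty\le2KC_2\sup_\Lambda|u|$ on $B_{[-1,1]}$. This contradicts Beurling's theorem.
\end{proof}

We close with two examples. For a geometric filter, the bounded signals in the proof of Theorem \ref{thm:slow} are multiples of $Q(t)\sin2t$ when $\rho=2$, and of $Q(t)(\sin t+\sin2t)$ when $\rho=3/2$. By \eqref{eq:point}, sampling at twice the Nyquist rate leaves an error of order $N^{-1/2}$ at {\em every} point off the grid, however small $a\ne0$ is. The sparser grid with $\rho=7/5$ gives exponential convergence.

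The second example shows that the gap is not shared by all shift-invariant spaces. Replace the step function $H$ by the triangle $\max\{1-|\xi|/2,0\}$, so that the generator becomes $\sinc^2$. Its shifts by $\pi\Z$ form a Riesz sequence, since the $2$-periodization of the squared triangle lies between $1/2$ and $1$. The coefficients of a signal are again its samples. For $X\subset\pi\Z$, the quantity $E(X,t)^2$ is thus comparable to $\sum_{n\pi\notin X}\sinc^4(t-n\pi)$, and $E_N(\pi\Z)$ has the intermediate order $N^{-3/2}$.

\end{document}
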